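# Level curvature distribution at the soft edge: individual eigenvalues and general β

Claude

*Autonomous unpublished manuscript*

**Abstract.** The curvature of an eigenvalue is its second-order response to a perturbation of the matrix. Fyodorov computed its distribution at the soft edge of the GUE after averaging over a spectral window, and left the case of the extreme eigenvalue open. We determine the limiting joint law of the $k$-th largest eigenvalue and its curvature for every fixed $k$ and every $\beta>0$. The potential may be any uniformly convex polynomial. For $\beta=1,2,4$ the perturbation is a deterministic matrix whose traceless part has effective rank much larger than $N^{2/3}$; for other $\beta$ its squared matrix elements are modelled by independent Gamma variables. The law is an explicit transform of the rank-one spiked Tracy–Widom distributions. For $\beta=2$ we obtain a one-parameter Painlevé II formula, which gives the extreme eigenvalue at one end of the parameter range and Fyodorov's formula at the other. For $\beta=2$ we also find the mean, the variance and the exact power-law tails of the limiting curvatures.

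## 1. Introduction

Consider $N$ random eigenvalues $\lambda_1>\dots>\lambda_N$ with joint density proportional to

$$\prod_{n<l}|\lambda_n-\lambda_l|^{\beta}\,\exp\Big(-\frac{\beta N}{2}\sum_n V(\lambda_n)\Big). \tag{1}$$

For $\beta=1,2,4$ they are the spectrum of a real, complex or quaternion self-adjoint matrix $H_N$ with a conjugation-invariant law. In the Gaussian case $V(\lambda)=\lambda^2/2$ the spectrum fills $[-2,2]$. The variables $N^{2/3}(\lambda_n-2)$ then converge to the Airy$_\beta$ points $a_1>a_2>\cdots$, and $a_1$ has the Tracy–Widom law [2, 3].

Let $u_n$ be the unit eigenvectors of $H_N$. The coefficient of $\tau^2$ in the $k$-th eigenvalue of $H_N+\tau W$ is the *level curvature*

$$C_k=\sum_{n\ne k}\frac{|\langle u_n,Wu_k\rangle|^2}{\lambda_k-\lambda_n}. \tag{2}$$

Its bulk distribution was proposed by Zakrzewski and Delande [4] and derived by von Oppen [5] and by Fyodorov and Sommers [6]. Fyodorov [1] took the problem to the soft edge. For the GUE, treating the eigenvectors as independent Gaussian vectors, he expressed the window-averaged distribution through Airy functions. He reduced the case of the extreme eigenvalue to the asymptotics of the orthogonal polynomials of [7] and their Cauchy transforms, and left that analysis open.

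We know of no later solution, although neighbouring quantities have been studied. Perret and Schehr [8] gave a Painlevé formula for the first GUE gap. The window-averaged fidelity susceptibility at the edge is computed in [9]. Regularized sums over Airy$_1$ points, of the same type as (2), arise as limits in the spherical spin glass [10, 11]. Bykhovskaya, Gorin and Sodin [13], building on Aizenman and Warzel [12], constructed the corresponding random meromorphic function and used it to describe critically spiked matrices. The eigenvectors of such matrices are treated in [14, 15].

We compute the joint density $p_k(x,c)$ of the limiting position and curvature of the $k$-th level. Let $F_k(x,w)$ be the limiting distribution function of the $k$-th eigenvalue under a critical rank-one spike with parameter $w$ [16, 17]. For the largest eigenvalue our main result, Theorem 2, reads

$$p_1(x,c)=\frac1{\Gamma(1+\beta)}\;\partial_c^{\,1+\beta}\Big(c^2-x-\frac2\beta\,\partial_c\Big)^{\beta/2}\partial_xF_1(x,c). \tag{3}$$

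The fractional powers are defined in Section 2.3, and there is a formula of the same kind for every $k$. For general $\beta$ the functions $F_k$ are characterized by a linear parabolic equation. For $\beta=2$ everything reduces to Painlevé II. The smallest eigenvalues are covered by replacing $H_N$ with $-H_N$.

The proof does not use orthogonal polynomials. It rests on an exact finite-$N$ identity between a spiked ensemble and the curvatures of an unspiked one.

The paper is organized as follows. Section 2 treats general $\beta$. There we establish the limit for uniformly convex polynomial potentials, with no independence assumption on the eigenvectors, then prove the exact identity and invert it. Section 3 treats $\beta=2$: the Painlevé formula, the recovery of the result of [1], and the moments and tails. Two appendices contain a convergence lemma and the required Lax pair.

## 2. Level curvature distribution for invariant ensembles: general β

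### 2.1. The soft-edge limit of an individual curvature

Write $b=\beta/2$ and $t_\pm=\max(\pm t,0)$. Complex powers are principal. Let $\xi_1,\xi_2,\dots$ be independent Gamma variables of shape $b$ and mean $1$, independent of the eigenvalues.

Let $V$ be a polynomial with $\inf V''>0$. Its equilibrium density $\varrho$ is supported on one interval, with right endpoint $\lambda_+$. Define $\sigma$ and $m$ by

$$\varrho(\lambda)\sim\frac{\sigma^{3/2}}{\pi}\sqrt{\lambda_+-\lambda}\quad(\lambda\uparrow\lambda_+),\qquad m=\int\frac{\varrho(\lambda)\,d\lambda}{\lambda_+-\lambda}.$$

In the Gaussian case $\lambda_+=2$ and $\sigma=m=1$. Put

$$a_n^N=\sigma N^{2/3}(\lambda_n-\lambda_+),\qquad G_N(\zeta)=\sum_{n=1}^N\frac{\xi_n}{\zeta-a_n^N}-\frac{mN^{1/3}}{\sigma}.$$

We use two known facts about (1), valid for all $\beta>0$.

* *Edge universality* [3, 18]. For each fixed $n$, $(a^N_1,\dots,a^N_n)$ converges in law to $(a_1,\dots,a_n)$.
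* *Local law* [19, Theorem 1.1]. For $z=\lambda_++is$ and $0<s\le s_0$,

$$\mathbb E\,\Big|\frac1N\sum_n\frac1{z-\lambda_n}-\int\frac{\varrho(\lambda)\,d\lambda}{z-\lambda}\Big|^2\le\frac{C}{(Ns)^2}. \tag{4}$$

**Lemma 1.** *The limit*

$$G(\zeta)=\lim_{L\to\infty}\Big[\sum_{n\ge1}\xi_n\Big(\frac1{\zeta-a_n}-\frac1{iL-a_n}\Big)-\sqrt{iL}\,\Big] \tag{5}$$

*exists in probability. The function $G$ is meromorphic and real on the real axis, and $G(x)\to-\infty$ as $x\to+\infty$. There is a coupling in which, almost surely, $a_n^N\to a_n$ for all $n$ and $G_N\to G$ locally uniformly away from the poles of $G$.*

This is a version of the construction in [12, 13]; a proof is included in Appendix A. By (5), removing finitely many pole terms $\xi_n/(\zeta-a_n)$ from $G$ leaves a function that does not depend on the corresponding $\xi_n$. We define the *limiting curvature* by

$$\mathcal C_k=\lim_{\zeta\to a_k}\Big(G(\zeta)-\frac{\xi_k}{\zeta-a_k}\Big).$$

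**Theorem 1.** *Let $V$ be a polynomial with $\inf V''>0$, and fix $k$.*

*(a) For $\beta>0$ put $\widetilde C_k=N^{-1}\sum_{n\ne k}\xi_n/(\lambda_k-\lambda_n)$. Then*

$$\Big(a_k^N,\ \sigma^{-1}N^{1/3}(\widetilde C_k-m)\Big)\longrightarrow(a_k,\mathcal C_k)\quad\text{in law}. \tag{6}$$

*(b) Let $\beta\in\{1,2,4\}$. Let $W=W_N$ be deterministic and self-adjoint over the same field as $H_N$. Suppose its traceless part $W_0$ is nonzero and satisfies*

$$\frac{\operatorname{Tr}W_0^4}{(\operatorname{Tr}W_0^2)^2}=o(N^{-2/3}).$$

*Then (6) holds with $\widetilde C_k$ replaced by $NC_k/\operatorname{Tr}W_0^2$.*

*Proof.* (a) The second coordinate in (6), which we denote by $c_k^N$, is the constant Laurent coefficient of $G_N$ at $a_k^N$. It converges to $\mathcal C_k$ by Lemma 1 and Cauchy's formula.

(b) Adding a scalar to $W$ does not change (2). We may therefore normalize so that $\operatorname{Tr}W=0$ and $\operatorname{Tr}W^2=N$.

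The eigenvectors form a Haar basis independent of the eigenvalues. Given $u_k$, the others form a Haar basis of $u_k^\perp$. Hence the numerators in (2) are jointly distributed as

$$\frac{s\,\xi_n}{\sum_{j\ne k}\xi_j},\qquad s=\langle u_k,W^2u_k\rangle-\langle u_k,Wu_k\rangle^2 .$$

The squared coordinates of $u_k$ in any fixed orthonormal basis are Dirichlet$(b,\dots,b)$. So for self-adjoint $A$, the form $\langle u_k,Au_k\rangle$ has mean $\operatorname{Tr}A/N$ and variance at most $\operatorname{Tr}A^2/(bN^2)$. Taking $A=W^2$ and $A=W$ gives $s=1+o(N^{-1/3})$ in probability.

Also $N^{-1}\sum_{j\neq k}\xi_j=1+O(N^{-1/2})$ in probability. Thus, jointly with the eigenvalues, $C_k$ has the law of $(1+o(N^{-1/3}))\widetilde C_k$, and (a) applies. ∎

The limit does not depend on $V$ or $W$, so we compute it in the Gaussian case.

### 2.2. An exact identity for spiked ensembles

In this subsection "the ensemble of size $n$" has the unscaled density $Z_n^{-1}\prod_{i<j}|\lambda_i-\lambda_j|^\beta e^{-b\sum\lambda_i^2/2}$ on $\mathbb R^n$, with its points then put in decreasing order. For $n=N$ we have $a_j^N=N^{1/6}(\lambda_j-2\sqrt N)$.

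Let $J_n$ be the Dumitriu–Edelman tridiagonal matrix [20]. Its entries are independent up to symmetry. The diagonal entries are $N(0,1/b)$, and the squared off-diagonal entries are Gamma variables of rate $b$ and shapes $(n-1)b,\dots,b$. Its eigenvalues form the ensemble of size $n$, and its spectral weights at $e_1$ form an independent Dirichlet$(b,\dots,b)$ vector.

Let $\mathbb P_{n,\theta}$ be the law of the eigenvalues $\mu_1>\dots>\mu_n$ and spectral weights $d_1,\dots,d_n$ of $J_n+\theta e_1e_1^T$. We need three standard facts.

**(A)** Shifting the Gaussian corner entry, which equals $\sum d_j\mu_j$, gives

$$\frac{d\mathbb P_{n,\theta}}{d\mathbb P_{n,0}}=\exp\Big(b\theta\sum_jd_j\mu_j-\frac{b\theta^2}2\Big).$$

**(B)** Let $\lambda_i$ be the eigenvalues of the lower-right minor, which form the ensemble of size $n-1$. The Schur complement formula gives

$$\Big(\sum_j\frac{d_j}{z-\mu_j}\Big)^{-1}=\frac{\prod_j(z-\mu_j)}{\prod_i(z-\lambda_i)}=z-\eta-\theta-\sum_{i=1}^{n-1}\frac{\xi_i}{z-\lambda_i}.$$

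Here $\eta\sim N(0,1/b)$, $\lambda$ and $\xi$ are independent. The $\xi_i$ are the products of the first squared off-diagonal entry with the Dirichlet weights of the minor. For real $z$, the number of $\mu_j$ above $z$ equals the number of $\lambda_i$ above $z$ if the displayed quantity is positive. It is one larger if that quantity is negative.

**(C)** In the ensemble of size $n$, the joint law of $\lambda_j=x$ and the remaining points $\lambda'$ is

$$\kappa_n\,e^{-bx^2/2}\prod_i|x-\lambda'_i|^\beta\;\mathbf 1\{\#\{\lambda_i'>x\}=j-1\}\,dx$$

times the law of the ensemble of size $n-1$. By Mehta's integral,

$$\kappa_n=\frac{nZ_{n-1}}{Z_n}=\frac{\Gamma(b)\,b^{1/2+b(n-1)}}{\sqrt{2\pi}\,\Gamma(nb)}.$$

Fact (C) is the usual first step in curvature calculations [1, 5, 6]. Facts (A) and (B) are familiar from spiked ensembles [17, 21]. We combine them by deleting one atom of the spectral measure.

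Below, $\sum_{(j,\pm)}$ denotes the sum of the two terms $(j,\pm)=(k,+)$ and $(k-1,-)$. Terms with index $0$ are always omitted.

**Proposition 1.** *Let $\theta>0$ and $1\le k\le N$. Under $\mathbb P_{N+1,\theta}$ put*

$$Y=(1-d_k)\Big(\sum_{j\ne k}\frac{d_j}{\mu_k-\mu_j}\Big)^{-1}.$$

*For every Borel function $\Phi\ge0$,*

$$\mathbb E_{N+1,\theta}\,\Phi(\mu_k,\theta d_k,Y)=\frac{b^b}{\theta^b\,\Gamma(b)}\int_0^\theta t^{b-1}\Big(1-\frac t\theta\Big)^{Nb-1}\sum_{(j,\pm)}\mathbb E\Big[e^{bt(\lambda_j-\theta+t/2)}\,(Y_j)_\pm^\beta\,\Phi(\lambda_j,t,Y_j)\Big]dt. \tag{7}$$

*On the right, $\lambda$ is the ensemble of size $N$, $\eta\sim N(0,1/b)$ is independent of $(\lambda,\xi)$, and*

$$Y_j=\lambda_j-\eta-\theta+t-\sum_{n\ne j}\frac{\xi_n}{\lambda_j-\lambda_n}.$$

*Proof.* Under $\mathbb P_{N+1,0}$ the weight $d_k$ has the Beta$(b,Nb)$ law. The weights $d'_j=d_j/(1-d_k)$, $j\ne k$, form an independent Dirichlet vector. With $x=\mu_k$, $t=\theta d_k$ and $\theta'=\theta-t$, the exponent in (A) splits as

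$$bt\Big(x-\theta+\frac t2\Big)+\Big[b\theta'\sum_{j\ne k}d_j'\mu_j-\frac{b\theta'^2}{2}\Big].$$

The bracket is the exponent in (A) for size $N$ and spike $\theta'$. Applying (C) to $\mu_k$, we find that the left side of (7) equals

$$\frac{\kappa_{N+1}}{\theta^b\,\mathrm B(b,Nb)}\int_0^\theta dt\;t^{b-1}\Big(1-\frac t\theta\Big)^{Nb-1}\int dx\;e^{-bx^2/2+bt(x-\theta+t/2)}\,R(x,t),$$

where

$$R(x,t)=\mathbb E_{N,\theta'}\Big[\prod_j|x-\mu_j|^\beta\,\mathbf 1\{\#\{\mu_j>x\}=k-1\}\,\Phi(x,t,Y(x))\Big]$$

and $Y(x)=\big(\sum_jd_j/(x-\mu_j)\big)^{-1}$.

By (B) with $n=N$, the product equals $|Y(x)|^\beta\prod_{i=1}^{N-1}|x-\lambda_i|^\beta$. The indicator requires $k-1$ of the $\lambda_i$ to lie above $x$ when $Y(x)>0$, and $k-2$ of them when $Y(x)<0$.

Now read (C) backwards with $n=N$. This adjoins $x$ to the $\lambda_i$, as the $k$-th point in the first case and the $(k-1)$-st in the second. It turns $Y(x)$ into $Y_j$ and contributes a factor $1/\kappa_N$. Finally, $\kappa_{N+1}/(\kappa_N\mathrm B(b,Nb))=b^b/\Gamma(b)$. ∎

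We now pass to the soft edge. On each interval $(a_k,a_{k-1})$, with $a_0=+\infty$, the function $G$ decreases strictly from $+\infty$ to $-\infty$. Let $\mu_k(w)$ be the solution of $G=w$ in that interval, and put

$$F_k(x,w)=\mathbb P(\mu_k(w)\le x),\qquad \varphi(x,w)=b\Big(\frac{w^3}3-xw\Big).$$

**Proposition 2.** *Fix $w\in\mathbb R$ and let $\theta=\sqrt N-N^{1/6}w$. Under $\mathbb P_{N+1,\theta}$, the variable $N^{1/6}(\mu_k-2\sqrt N)$ converges in law to $\mu_k(w)$. Moreover, for every Borel function $\chi\ge0$,*

$$\mathbb E\,\chi(\mu_k(w))=\frac{b^b}{\Gamma(b)}\int_0^\infty r^{b-1}\sum_{(j,\pm)}\mathbb E\Big[\chi(a_j)\,e^{\varphi(a_j,w)-\varphi(a_j,w+r)}\,(w+r-\mathcal C_j)^\beta_\pm\Big]dr. \tag{8}$$

*Proof.* We take the limit in (7) with a continuous function $\Phi$ of compact support in $\mathbb R\times(0,\infty)\times\mathbb R$, evaluated at the scaled variables

$$\zeta_k=N^{1/6}(\mu_k-2\sqrt N),\qquad r=N^{-1/6}\theta d_k,\qquad y=N^{-1/6}Y.$$

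Keeping the variable $y$ makes all integrands bounded, so no moment estimate is needed. Write $\varepsilon=N^{-1/3}$.

*The left side.* At $z=2\sqrt N+N^{-1/6}\zeta$ and $n=N+1$, the function in (B) equals $N^{1/6}\Psi_N(\zeta)$, where

$$\Psi_N(\zeta)=w-G_N(\zeta)+\varepsilon\zeta-N^{-1/6}\eta .$$

The point $\zeta_k$ is the zero of $\Psi_N$ in $(a_k^N,a^N_{k-1})$. Expanding $1/\Psi_N$ at this zero gives

$$d_k=\frac{\varepsilon}{\Psi_N'(\zeta_k)},\qquad r=\frac{1-\varepsilon w}{\Psi'_N(\zeta_k)},\qquad y=-(1-d_k)\frac{2\Psi_N'(\zeta_k)^2}{\Psi_N''(\zeta_k)}.$$

By Lemma 1, $(\zeta_k,r,y)$ converges in law to

$$T=\Big(\mu,\ -\frac1{G'(\mu)},\ \frac{2G'(\mu)^2}{G''(\mu)}\Big),\qquad\mu=\mu_k(w),$$

provided $G''(\mu)\ne0$ almost surely.

For $k=1$ this holds because $G''>0$ on $(a_1,\infty)$. For $k\ge2$, condition on everything except $(\xi_{k-1},\xi_k)$. For $x\in(a_k,a_{k-1})$, the equations $G(x)=w$ and $G''(x)=0$ form a linear system for this pair. Its determinant vanishes only at the midpoint of the interval. The exceptional pairs therefore lie on two smooth curves and one line, a set of probability zero.

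*The right side.* Put $t=N^{1/6}r$ and $y_j=N^{-1/6}Y_j$. Then

$$y_j=w+r-c_j^N+\varepsilon a_j^N-N^{-1/6}\eta,\qquad \theta^{-b}t^{b-1}|Y_j|^\beta\,dt=(1-\varepsilon w)^{-b}\,r^{b-1}|y_j|^\beta\,dr .$$

Since $1-t/\theta=(1-\varepsilon(w+r))/(1-\varepsilon w)$, we have, uniformly for bounded $r$,

$$(Nb-1)\log\Big(1-\frac t\theta\Big)=-Nb\Big(\varepsilon r+\varepsilon^2\Big(wr+\frac{r^2}2\Big)\Big)-b\,\frac{(w+r)^3-w^3}{3}+O(\varepsilon).$$

On the other hand,

$$bt\Big(\lambda_j-\theta+\frac t2\Big)=Nb\Big(\varepsilon r+\varepsilon^2\Big(wr+\frac{r^2}2\Big)\Big)+b\,r\,a_j^N .$$

The sum of the two is $\varphi(a_j^N,w)-\varphi(a_j^N,w+r)+O(\varepsilon)$. Theorem 1(a) and dominated convergence in $r$ now give

$$\mathbb E\,\Phi(T)=\frac{b^b}{\Gamma(b)}\int_0^\infty r^{b-1}\sum_{(j,\pm)}\mathbb E\Big[e^{\varphi(a_j,w)-\varphi(a_j,w+r)}(w+r-\mathcal C_j)^\beta_\pm\,\Phi(a_j,r,w+r-\mathcal C_j)\Big]dr .$$

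Both sides are integrals against Radon measures on $\mathbb R\times(0,\infty)\times\mathbb R$. The equality therefore extends to all Borel $\Phi\ge0$. Taking $\Phi(x,r,y)=\chi(x)$ proves (8). ∎

### 2.3. Curvature distribution in terms of the spiked Tracy–Widom laws

The first assertion of Proposition 2 identifies $F_k$ with the laws of Bloemendal and Virág. By [17, Theorem 1.5], $-\mu_k(w)$ has the law of the $k$-th lowest eigenvalue of the quadratic form

$$\int_0^\infty\big(u'(t)^2+t\,u(t)^2\big)dt+w\,u(0)^2+\frac2{\sqrt\beta}\int_0^\infty u(t)^2\,dB_t \tag{9}$$

on $L^2(0,\infty)$, where $B$ is a Brownian motion. By [17, Theorem 1.7 and Section 4], each $F_k$ solves

$$\partial_xF+\frac2\beta\,\partial_w^2F+(x-w^2)\,\partial_wF=0, \tag{10}$$

and is characterized among bounded solutions by the boundary conditions given there.

**Lemma 2.** *For every $\beta>0$ there is a constant $C$ such that $\mathbb P(\mathcal C_1<-c)\le Ce^{-c^3/C}$ for all $c>0$.*

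*Proof.* Test (9) with $w=-c$ and $u(t)=\sqrt{2c}\,e^{-ct}$. This shows that $\mu_1(-c)$ stochastically dominates a Gaussian variable of mean $c^2-1/(2c)$ and variance $4c/\beta$.

The function $G(x)-\xi_1/(x-a_1)$ decreases on $(a_2,\infty)$, so $G(a_1+1)\le\xi_1+\mathcal C_1$. If $\xi_1\le1$ and $\mathcal C_1<-c-1$, it follows that $\mu_1(-c)<a_1+1$. Since $\xi_1$ and $\mathcal C_1$ are independent,

$$\mathbb P(\xi_1\le1)\,\mathbb P(\mathcal C_1<-c-1)\le\mathbb P\big(\mu_1(-c)<c^2/2\big)+\mathbb P\big(a_1+1>c^2/2\big).$$

The Gaussian bound controls the first term. The bound $\mathbb P(a_1>x)\le Ce^{-x^{3/2}/C}$ from [3] controls the second. ∎

Call a smooth function of $(x,w)$ *moderate* if it and each of its derivatives grow at most polynomially in $w$, locally uniformly in $x$.

Every $F_k$ is moderate, with bounds independent of $k$. To see this, rescale $w-w_0$ by $(1+|w_0|)^{-2}$ and $x-x_0$ by $(1+|w_0|)^{-4}$. Equation (10) becomes uniformly parabolic on a unit box, with coefficients bounded together with their derivatives. Interior estimates then apply, because $0\le F_k\le1$.

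On moderate functions define

$$\mathcal D=w^2-x-\frac2\beta\,\partial_w=-b^{-1}e^{\varphi}\,\partial_w\,e^{-\varphi}.$$

For $\alpha>0$ let $I^\alpha u(w)=\Gamma(\alpha)^{-1}\int_0^\infty r^{\alpha-1}u(w+r)\,dr$, and put $\mathcal D^{-\alpha}=b^\alpha e^\varphi I^\alpha e^{-\varphi}$. Explicitly,

$$\mathcal D^{-\alpha}u(x,w)=\frac{b^\alpha}{\Gamma(\alpha)}\int_0^\infty r^{\alpha-1}e^{-br(w^2+wr+r^2/3-x)}\,u(x,w+r)\,dr .$$

Because $w^2+wr+r^2/3\ge r^2/12$, these operators preserve moderate functions. They form a semigroup, and $\mathcal D^{-1}$ is a two-sided inverse of $\mathcal D$. Hence $\mathcal D^\alpha=\mathcal D^n\mathcal D^{-(n-\alpha)}$, for any integer $n>\alpha$, defines the inverse of $\mathcal D^{-\alpha}$.

Fractional operators of this kind are Bäcklund transformations of quantum Painlevé equations in the work of Nagoya [22]. That idea suggested (3), but the proof does not rely on it. Set

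$$M_k(x,w)=\mathcal D^{\beta/2}\,\partial_xF_k(x,w).$$

The symbol $\partial_c^{\,\alpha}$ denotes the Riemann–Liouville derivative from $-\infty$:

$$\partial_c^{\,\alpha}u(c)=\frac{\partial_c^{\,n}}{\Gamma(n-\alpha)}\int_0^\infty r^{n-\alpha-1}u(c-r)\,dr,\qquad n=\lfloor\alpha\rfloor+1 .$$

**Theorem 2.** *For every $\beta>0$ and $k\ge1$, the pair $(a_k,\mathcal C_k)$ has a density $p_k(x,c)$. Put $p_0=0$. For almost every $x$ and all $w$,*

$$M_k(x,w)=\int(w-c)_+^\beta\,p_k(x,c)\,dc+\int(c-w)_+^\beta\,p_{k-1}(x,c)\,dc . \tag{11}$$

*These relations determine the densities. For almost every $x$ the following hold.*

*(a) As distributions in $c$, $\;p_1=\partial_c^{1+\beta}M_1/\Gamma(1+\beta)$. This is formula (3).*

*(b) If $\beta$ is an integer, then $p_k$ has the smooth version*

$$p_k(x,c)=\frac1{\beta!}\sum_{j=1}^k(-1)^{\beta(k-j)}\,\partial_c^{\,\beta+1}M_j(x,c). \tag{12}$$

*(c) For every $\beta>0$, the Fourier transform $\mathcal K_k(x,\omega)=\int e^{-i\omega c}p_k(x,c)\,dc$ is given on $\omega\ne0$ by*

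$$\mathcal K_k(x,\omega)=\frac{(i\omega)^{1+\beta}}{\Gamma(1+\beta)}\sum_{j=1}^ke^{i\pi\beta(k-j)\operatorname{sgn}\omega}\,\widehat M_j(x,\omega),$$

*where $\widehat M_j$ is the Fourier transform of the tempered distribution $M_j(x,\cdot)$.*

*Proof.* Fix a continuous $\chi\ge0$ with compact support, and put

$$U(s)=\sum_{(j,\pm)}\mathbb E\big[\chi(a_j)e^{-\varphi(a_j,s)}(s-\mathcal C_j)_\pm^\beta\big],\qquad \widetilde U(s)=\int\chi(x)e^{-\varphi(x,s)}M_k(x,s)\,dx .$$

Apply (8) to the function $\chi(x)e^{-\varphi(x,w)}$. Since $\partial_xF_k=\mathcal D^{-b}M_k$, the result is

$$I^b\widetilde U(w)=I^bU(w)\quad\text{for all }w.$$

In particular $U$ is finite at some point. By its form it is then finite and continuous everywhere. The function $\widetilde U$ decays superexponentially at $+\infty$, and $U\ge0$. So we may apply $I^{n-b}$ for an integer $n>b$ and differentiate $n$ times, which gives $U=\widetilde U$. As $\chi$ was arbitrary, for every $w$ we have the equality of measures

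$$\sum_{(j,\pm)}\mathbb E\big[(w-\mathcal C_j)_\pm^\beta\,;\,a_j\in dx\big]=M_k(x,w)\,dx .$$

Letting $w\to\infty$ shows that $a_k$ gives no mass to Lebesgue-null sets. Given all other variables, $\mathcal C_k$ is a nonconstant affine function of $\xi_{k+1}$. Hence $p_k$ exists.

It follows that, for almost every $x$, (11) holds at all rational $w$, and then at all $w$ by continuity. Using it for $k$ and $k+1$ also gives $\int|c|^\beta p_k(x,c)\,dc<\infty$.

For (a), let $n=\lfloor\beta\rfloor+2$. By the Beta integral, the fractional integral of $M_1$ of order $n-1-\beta$ from $-\infty$ is

$$\frac{\Gamma(1+\beta)}{(n-1)!}\int(w-c)_+^{n-1}p_1(x,c)\,dc .$$

By Lemma 2 this is finite for almost every $x$. Differentiating $n$ times proves (a).

For (b), differentiate (11) $\beta+1$ times. This gives $\partial_w^{\beta+1}M_k=\beta!\,\big(p_k-(-1)^\beta p_{k-1}\big)$, and (12) solves the recursion.

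For (c), the Fourier transform of $w_\pm^\beta$ is $\Gamma(1+\beta)(\pm i\omega)^{-1-\beta}$ away from $\omega=0$. The finite $\beta$-th moments justify Fubini's theorem when (11) is paired with a Schwartz function. Thus, on $\omega\ne0$,

$$\frac{(i\omega)^{1+\beta}}{\Gamma(1+\beta)}\,\widehat M_k=\mathcal K_k-e^{i\pi\beta\operatorname{sgn}\omega}\,\mathcal K_{k-1}.$$

Solving this recursion proves (c). ∎

**Note.** For the largest eigenvalue in the orthogonal and symplectic classes, Theorem 2 reads

$$\beta=1:\qquad p_1=\partial_c^2\,(c^2-x-2\partial_c)\int_0^\infty\frac{e^{-r(c^2+cr+r^2/3-x)/2}}{\sqrt{2\pi r}}\;\partial_xF_1(x,c+r)\,dr,$$

$$\beta=4:\qquad p_1=\frac1{24}\,\partial_c^5\Big(c^2-x-\frac12\partial_c\Big)^2\partial_xF_1(x,c).$$

Formulas for $F_1$ are given in [23] for $\beta=1$ and in [17, Theorem 1.9] for $\beta=4$.

## 3. Curvature distribution in the unitary class

Throughout this section $\beta=2$, so $M_k=(w^2-x-\partial_w)\,\partial_xF_k$.

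### 3.1. A Painlevé II formula for all levels

For $0<\gamma\le1$ let $q(x)$ solve $q''=xq+2q^3$ with $q\sim\sqrt\gamma\operatorname{Ai}(x)$ as $x\to+\infty$. Put

$$v(x)=\int_x^\infty q^2=q'^2-xq^2-q^4,\qquad \mathcal F(x)=\exp\Big(-\int_x^\infty v\Big).$$

Let $f(x,w)$ and $g(x,w)$ be the solution of

$$\partial_xf=qg,\qquad\partial_xg=qf-wg \tag{13}$$

for which $f-1$ and $g-\sqrt\gamma\,e^{w^3/3-wx}$ decay faster than every exponential as $x\to+\infty$. Appendix B shows that this solution exists, is unique, and satisfies

$$\partial_wf=q^2f-(wq+q')g,\qquad\partial_wg=(q'-wq)f+(w^2-x-q^2)g, \tag{14}$$

$$\sum_{k\ge1}(1-\gamma)^{k-1}F_k(x,w)=\gamma^{-1}\mathcal F(x)f(x,w). \tag{15}$$

At $\gamma=1$, $q$ is the Hastings–McLeod solution and $\mathcal F$ is the Tracy–Widom distribution. In that case $f,g$ are the Baik–Rains functions and (15) is Baik's formula [24].

**Theorem 3.** *Let $\beta=2$ and $0<\gamma\le1$. Define*

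$$A(x)=2vq'+q(q^2+v^2),\qquad B(x)=q'(q^2+v^2)+2vq(x+q^2).$$

*Then*

$$\sum_{k\ge1}(1-\gamma)^{k-1}p_k(x,c)=\frac{\mathcal F(x)}{2\gamma^2}\,\frac{\partial}{\partial c}\Big[(2v+qA)\,f(x,c)-(Ac+B)\,g(x,c)\Big]. \tag{16}$$

*At $\gamma=1$ the right side is the limiting joint density of the largest eigenvalue and its curvature.*

*Proof.* The derivative bounds on $F_k$ are uniform in $k$, so (15) may be differentiated term by term. By (12), $p_k-p_{k-1}=\frac12\partial_w^3M_k$. The left side of (16), at $c=w$, is therefore

$$\frac1{2\gamma^2}\,\partial_w^3\,\mathcal D\,\partial_x(\mathcal Ff).$$

By (13), $\partial_x(\mathcal Ff)=\mathcal F\,(vf+qg)$. Put $P=\mathcal D(vf+qg)$. We use (14) together with the identity

$$q^2(w^2-x-q^2)-(wq+q')(wq-q')=v,$$

and find in turn

$$\begin{aligned}P&=\big[v(w^2-x-q^2)+q(wq-q')\big]f+\big[v(wq+q')+q^3\big]g,\\ \partial_wP&=(2vw+q^2+v^2)f+2vq\,g,\\ \partial_w^2P&=(2v+qA)f-(Aw+B)g .\end{aligned}$$

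One more derivative gives (16). ∎

### 3.2. The spectrally averaged distribution: the limit γ → 0

Let $\rho(x)=\operatorname{Ai}'(x)^2-x\operatorname{Ai}(x)^2$ be the mean density of the Airy$_2$ points, and put

$$\psi_w(x)=e^{w^3/3-wx}-\int_0^\infty e^{wt}\operatorname{Ai}(x+t)\,dt. \tag{17}$$

As $\gamma\to0$, the resolvent formulas of Appendix B give

$$\mathcal F\to1,\qquad f\to1,\qquad q/\sqrt\gamma\to\operatorname{Ai},\qquad v/\gamma\to\rho,\qquad g/\sqrt\gamma\to\psi_w,$$

together with the corresponding derivatives. Consequently

$$\gamma^{-3/2}A\to2\rho\operatorname{Ai}'+\operatorname{Ai}^3,\qquad\gamma^{-3/2}B\to\operatorname{Ai}'\operatorname{Ai}^2+2x\rho\operatorname{Ai}.$$

Apply monotone convergence on the left of (16), and use (14) for $\partial_cf$ on the right. Since $\rho'=-\operatorname{Ai}^2$, we obtain

$$\frac1{\rho}\sum_{k\ge1}p_k(x,c)=\operatorname{Ai}^2-(c\operatorname{Ai}+\operatorname{Ai}')\psi_c-\frac\partial{\partial c}\Big\{\psi_c\Big[c\operatorname{Ai}'+\operatorname{Ai}''-(c\operatorname{Ai}+\operatorname{Ai}')\frac{\rho'}{2\rho}\Big]\Big\}.$$

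This is the soft-edge distribution $\mathcal P^{(I)}+\mathcal P^{(II)}$ of [1, Section 3.2]. The function denoted there by $\beta(c,\zeta)$ is $\psi_c(\zeta)$, written as a Fourier integral. Thus the formula of [1] is the endpoint $\gamma=0$ of (16), and the extreme-eigenvalue problem posed there is solved by the endpoint $\gamma=1$.

### 3.3. Moments and large curvature asymptotics

Integrating out the position of the level gives a simple description of the curvature alone.

**Theorem 4.** *Let $\beta=2$. For every $k\ge1$,*

$$\mathbb P(\mathcal C_k>c)=\frac12\,\frac{d^2}{dc^2}\sum_{j=1}^k\mathbb E\,\mu_j(c),\qquad\mathbb E\,\mathcal C_k=0,\qquad\mathbb E\,\mathcal C_k^2=-\mathbb E\,a_k .$$

*As $c\to+\infty$,*

$$\mathbb P(\mathcal C_k>c)\sim\frac{k}{c^3}\quad(k\ge1),\qquad\mathbb P(\mathcal C_k<-c)\sim\frac{k-1}{c^3}\quad(k\ge2).$$

In particular, the variance of $\mathcal C_1$ is minus the Tracy–Widom mean, about $1.771$. Its left tail is bounded by Lemma 2.

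*Proof.* Each $\mu_j(w)$ has exponential tails [14, Lemma 8], and by interlacing so does each $a_j$. Moreover $a_k<\mu_k(w)\le\mu_1(w_0)$ for $w\ge w_0$. These bounds justify the uses of dominated convergence below.

For a smooth $\chi\ge0$ with compact support, integration by parts gives

$$\int\chi(w)\int_{-L}^LM_k\,dx\,dw=\int\chi(w)\,\mathbb E\big[w^2-\mu_k(w);|\mu_k(w)|\le L\big]dw+\int\chi'(w)\,\mathbb P(|\mu_k(w)|\le L)\,dw .$$

The last term tends to zero as $L\to\infty$. By (11) and continuity in $w$,

$$\mathbb E(w-\mathcal C_k)_+^2+\mathbb E(\mathcal C_{k-1}-w)_+^2=w^2-\mathbb E\mu_k(w). \tag{18}$$

Applied to $k$ and $k+1$, this shows that $\mathcal C_k\in L^2$. We may therefore rewrite (18) as

$$-2w\,\mathbb E\mathcal C_k+\mathbb E\mathcal C_k^2+\mathbb E\mu_k(w)=\mathbb E(\mathcal C_k-w)_+^2-\mathbb E(\mathcal C_{k-1}-w)_+^2 .$$

As $w\to+\infty$, the right side tends to zero and $\mu_k(w)\downarrow a_k$. Hence $\mathbb E\mathcal C_k=0$ and $\mathbb E\mathcal C_k^2=-\mathbb Ea_k$. Summing over the index gives

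$$\mathbb E(\mathcal C_k-w)_+^2=\sum_{j=1}^k\mathbb E\big(\mu_j(w)-a_j\big). \tag{19}$$

Since $\mathcal C_k$ has no atoms, differentiating twice gives the formula for $\mathbb P(\mathcal C_k>c)$.

For the right tail, let $w>0$ and $\delta=\mu_j(w)-a_j$. Then $w\delta\to\xi_j$ almost surely as $w\to\infty$. The function $G(x)-\xi_j/(x-a_j)$ decreases on $(a_{j+1},a_{j-1})$, so $w\le\xi_j/\delta+\mathcal C_j$. Treating the cases $\mathcal C_j\le w/2$ and $\mathcal C_j>w/2$ separately, we get

$$w\delta\le2\xi_j+2|\mathcal C_j|\,\big(\mu_1(0)-a_j\big).$$

The right side is integrable, so $w\,\mathbb E\delta\to1$. By (19), $\mathbb E(\mathcal C_k-w)^2_+\sim k/w$. Two applications of the monotone density theorem give $\mathbb P(\mathcal C_k>w)\sim k/w^3$.

For the left tail, (18) and the two moments give, for $j\ge2$,

$$\mathbb E(w-\mathcal C_j)_+^2-\mathbb E(w-\mathcal C_{j-1})_+^2=\mathbb E\big(a_{j-1}-\mu_j(w)\big).$$

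As $w\to-\infty$, the product $|w|(a_{j-1}-\mu_j(w))$ tends to $\xi_{j-1}$. By the same argument as above it is bounded by $2\xi_{j-1}+2|\mathcal C_{j-1}|(a_{j-1}-a_j)$. So the right side is asymptotic to $1/|w|$.

Sum over $2\le j\le k$ and use Lemma 2. This gives $\mathbb E(w-\mathcal C_k)_+^2\sim(k-1)/|w|$, and the monotone density theorem finishes the proof. ∎

## Appendix A: Soft-edge limit of the weighted resolvent

We prove Lemma 1. Let $S_N$ be $G_N$ with every $\xi_n$ replaced by $1$. Near $\lambda_+$, the integral in (4) equals $m-\sigma^{3/2}\sqrt{z-\lambda_+}+O(|z-\lambda_+|)$. Hence, for fixed $L\ge1$,

$$\limsup_N\mathbb E\big|S_N(iL)+\sqrt{iL}\big|^2\le CL^{-2}.$$

Taking imaginary parts gives the first bound below. The sum in that bound, divided by $b$, is the variance of $G_N(iL)$ given the eigenvalues. This gives the second:

$$\limsup_N\mathbb E\sum_n\frac1{L^2+(a_n^N)^2}\le\frac C{\sqrt L},\qquad\limsup_N\mathbb E\big|G_N(iL)+\sqrt{iL}\big|^2\le\frac C{\sqrt L}. \tag{20}$$

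Put $\tau^N_n=\xi_n/(1+(a_n^N)^2)$ for $n\le N$, and $\tau_n^N=0$ otherwise. By (20), the terms with $a_n^N<-L$ have total expectation $O(L^{-1/2})$ as $N\to\infty$. Since $a_n\to-\infty$, edge universality shows that $\tau^N$ converges in law in $\ell^1$ to $(\xi_n/(1+a_n^2))_n$, jointly with the points and the weights.

For fixed $L$, the variable $X_L^N=G_N(i)-G_N(iL)-\sqrt{iL}$ has the form $\sum_n\tau_n^Nh_L(a_n^N)-\sqrt{iL}$, with $h_L$ bounded and continuous. It therefore converges jointly with the other data to $X_L$, the bracket in (5) at $\zeta=i$.

By (20), $\limsup_N\mathbb E|X_L^N-G_N(i)|^2\le CL^{-1/2}$. Fatou's lemma shows that $X_L$ is Cauchy in probability; call its limit $G(i)$. The same bound shows that $G_N(i)$ converges to $G(i)$ in law, jointly with the other data. Formula (5) now holds for every $\zeta$ off the poles, with

$$G(\zeta)=G(i)+\sum_n\xi_n\Big(\frac1{\zeta-a_n}-\frac1{i-a_n}\Big).$$

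Realize the joint convergence almost surely by Skorokhod's theorem. The same representation holds for $G_N$, and its terms are $O(\tau_n^N)$ on compact sets away from the poles. Thus $G_N\to G$ locally uniformly there. In particular $G$ is real on the real axis.

Finally, $G(iL)+\sqrt{iL}=G(i)-X_L\to0$ in probability. This forces $\sum_n\xi_n/(1+|a_n|)=\infty$ almost surely, since otherwise $G(iL)$ would stay bounded with positive probability. For $x_0>a_1$, monotone convergence then gives $G(x_0)-G(x)\to\infty$ as $x\to+\infty$. ∎

## Appendix B: The spiked Airy kernel and the Lax pair

For $\beta=2$, the critically spiked eigenvalues converge to the determinantal process with kernel

$$K_{\rm Ai}(s,t)+\operatorname{Ai}(s)\,\psi_w(t),$$

where $\psi_w$ is given by (17). After conjugation by an exponential, the kernels converge in trace norm on right half-lines. See [14, Lemma 6], with one spike of parameter $-w$; the kernel goes back to [16].

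Let $K$ be the Airy kernel operator on $(x,\infty)$. Tracy and Widom [2] showed that

$$\det(1-\gamma K)=\mathcal F(x),\qquad q(x)=\sqrt\gamma\,\big[(1-\gamma K)^{-1}\operatorname{Ai}\big](x).$$

Following the approach used for $\gamma=1$ in [24], define

$$f=1-\gamma\big\langle\operatorname{Ai},(1-\gamma K)^{-1}\psi_w\big\rangle,\qquad g=\sqrt\gamma\,\big[(1-\gamma K)^{-1}\psi_w\big](x).$$

Here $(1-\gamma K)^{-1}\psi_w$ means $\psi_w+(1-\gamma K)^{-1}\gamma K\psi_w$. All integrals converge, because $\psi_w$ grows at most exponentially.

*Proof of (15).* If $n_x$ is the number of points of the process above $x$, the rank-one determinant formula gives $\mathbb E(1-\gamma)^{n_x}=\mathcal Ff$. Since $F_k=\mathbb P(n_x\le k-1)$, summing the geometric series gives (15).

*Proof of (13).* Let $\mathcal R$ be the kernel of $\gamma K(1-\gamma K)^{-1}$. At fixed $s$,

$$\partial_x\big[(1-\gamma K)^{-1}\psi_w\big](s)=-\mathcal R(s,x)\,g/\sqrt\gamma .$$

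Therefore

$$\partial_xf=\sqrt\gamma\,g\Big(\operatorname{Ai}(x)+\int_x^\infty\operatorname{Ai}(s)\mathcal R(s,x)\,ds\Big)=qg .$$

For the second equation, translate $(x,\infty)$ to $(0,\infty)$. The translated kernel has $x$-derivative $-\operatorname{Ai}(x+s)\operatorname{Ai}(x+t)$, and $\psi_w'=\operatorname{Ai}-w\psi_w$. Differentiating the resolvent gives

$$\partial_xg=q-wg-\gamma q\big\langle\operatorname{Ai},(1-\gamma K)^{-1}\psi_w\big\rangle=qf-wg.$$

The definitions show that $f-1$ and $g-\sqrt\gamma\,e^{w^3/3-wx}$, together with their $w$-derivatives, decay faster than every exponential as $x\to+\infty$. For fixed $w$, the coefficients of (13) are bounded on right half-lines. By Grönwall's inequality, a solution of (13) that decays faster than every exponential is zero. This proves uniqueness.

*Proof of (14).* Form the vector of differences between the left and right sides of (14). Differentiate it in $x$, using (13) and $q''=xq+2q^3$. One finds that this vector again solves (13). By the preceding paragraph it decays faster than every exponential, so it vanishes. ∎

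## References

1. Y. V. Fyodorov, *Level curvature distribution: from bulk to the soft edge of random Hermitian matrices*, Acta Phys. Polon. A **120** (2011); arXiv:1108.0950.
2. C. A. Tracy and H. Widom, Comm. Math. Phys. **159**, 151 (1994).
3. J. Ramírez, B. Rider and B. Virág, J. Amer. Math. Soc. **24**, 919 (2011).
4. J. Zakrzewski and D. Delande, Phys. Rev. E **47**, 1650 (1993).
5. F. von Oppen, Phys. Rev. Lett. **73**, 798 (1994); Phys. Rev. E **51**, 2647 (1995).
6. Y. V. Fyodorov and H.-J. Sommers, Z. Phys. B **99**, 123 (1995).
7. C. Nadal and S. N. Majumdar, J. Stat. Mech. P04001 (2011).
8. A. Perret and G. Schehr, J. Stat. Phys. **156**, 843 (2014).
9. J. Telles de Miranda and T. Micklitz, *Spectral edge rigidity of quantum chaotic states*, arXiv:2608.16847.
10. B. Landon and P. Sosoe, *Fluctuations of the overlap at low temperature in the 2-spin spherical SK model*, arXiv:1905.03317.
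11. J. Baik, E. Collins-Woodfin, P. Le Doussal and H. Wu, *Spherical spin glass model with external field*, arXiv:2010.06123.
12. M. Aizenman and S. Warzel, Probab. Theory Related Fields **163**, 61 (2015).
13. A. Bykhovskaya, V. Gorin and S. Sodin, *How weak are weak factors? Uniform inference for signal strength in signal plus noise models*, arXiv:2507.18554.
14. Z. Bao and D. Wang, *Eigenvector distribution in the critical regime of BBP transition*, Probab. Theory Related Fields **182** (2022); arXiv:2009.13143.
15. Z. Bao, D. Wang and Y. Zhu, *Eigenvector distribution of random matrices under critical finite-rank deformations*, arXiv:2605.30779.
16. J. Baik, G. Ben Arous and S. Péché, Ann. Probab. **33**, 1643 (2005).
17. A. Bloemendal and B. Virág, *Limits of spiked random matrices I*, Probab. Theory Related Fields **156**, 795 (2013); arXiv:1011.1877.
18. M. Krishnapur, B. Rider and B. Virág, Comm. Pure Appl. Math. **69**, 145 (2016); P. Bourgade, L. Erdős and H.-T. Yau, Comm. Math. Phys. **332**, 261 (2014); F. Bekerman, A. Figalli and A. Guionnet, Comm. Math. Phys. **338**, 589 (2015).
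19. P. Bourgade, K. Mody and M. Pain, *Optimal local law and central limit theorem for β-ensembles*, Comm. Math. Phys. **390**, 1017 (2022); arXiv:2103.06841.
20. I. Dumitriu and A. Edelman, J. Math. Phys. **43**, 5830 (2002).
21. P. J. Forrester, Random Matrices Theory Appl. **2**, 1350011 (2013).
22. H. Nagoya, Lett. Math. Phys. **102**, 297 (2012).
23. M. Y. Mo, Comm. Pure Appl. Math. **65**, 1528 (2012).
24. J. Baik, Duke Math. J. **133**, 205 (2006); J. Baik and E. M. Rains, J. Stat. Phys. **100**, 523 (2000).
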